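\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\calG}{\mathcal{G}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\bf The Message Size of Exact Linear Broadcast Gossip Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Broadcast gossip with a companion variable computes the exact average on any strongly connected digraph, at the price of two real numbers in every message. We ask whether the second number is needed. We consider all linear time-invariant broadcast algorithms, with reliable links and Poisson clocks, whose registers converge and whose outputs converge to the average. Each node may have any finite number of registers, and the coefficients may depend on the entire topology. We call an algorithm robust if, like the companion-variable algorithm, it converges with non-random limiting outputs from arbitrary initial register contents. We prove that the message sizes of the $n$ nodes add up to at least $n-1+\gamma_w$, where $\gamma_w$ is the weakly connected domination number of the network, under either of two hypotheses: the algorithm is robust, or no two nodes have two listeners in common (each node counting as its own listener). In both cases scalar messages suffice if and only if some node is heard by all the others. A robust algorithm attains the bound on every connected undirected graph. On the directed cycle the minimum is $2n-2$, with or without robustness. The hypotheses cannot both be dropped: on every connected undirected graph we give an algorithm with scalar messages and four registers per node that converges to the average in the mean-squared sense.
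\end{abstract}

\section{Introduction} \label{sec:intro}

In a broadcast gossip algorithm, nodes wake up at random times and transmit one message to every node within range. Nothing is acknowledged and no round structure is imposed, which makes these algorithms well suited to wireless networks. In the original algorithm of Aysal et al.~\cite{AY09} a message is a single number, the current estimate of the sender. The nodes reach a consensus, but its value is random. Wu and Rabbat~\cite{WR} remove this error on every strongly connected digraph by giving each node a companion variable and transmitting it together with the estimate. Exactness is thus obtained by doubling the size of the message.

It is not obvious that this price has to be paid. In a synchronous network one number per message is enough. In an asynchronous network each node still transmits an infinite sequence of real numbers, so there is no shortage of capacity, and a receiver with enough memory might recover from that sequence everything the companion variable would have told it. Wu and Rabbat raise the problem of dividing a bit budget between the two transmitted values. In this article we ask a question that comes before it: \emph{how many values does a linear broadcast algorithm have to transmit in order to be exact?}

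The answer depends on the topology through a domination parameter. Roughly speaking, a transmitted number can either move mass between nodes or hold them in agreement, but it cannot do both. Moving mass takes $n-1$ numbers. Agreement takes one more number from each member of a set of nodes whose broadcasts together connect the network. The only way around this count is for different nodes to keep matching records of two message sequences that they all hear, and to rely on those records being initialized consistently.

\subsection{Related Work}

The error of scalar broadcast gossip is studied in~\cite{AY09,FH13}. Companion (or surplus) variables appear in the work of Franceschelli et al.~\cite{FA11} and of Cai and Ishii~\cite{CA12}. The closest work to ours is that of Wu and Rabbat~\cite{WR}, whose \emph{unbiased broadcast gossip algorithm} (UBGA) is linear and converges to the average in mean square. Sum-weight algorithms~\cite{KE03,IU13} are also exact. They use a division, so they lie outside the class studied here. All of these exact algorithms send two numbers per message.

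With synchronous updates, a primitive doubly stochastic matrix computes the average with scalar messages~\cite{XI04}, and every strongly connected digraph supports such a matrix once self-loops are added~\cite{GC12}. Synchronous algorithms that communicate a single variable are classified in~\cite{SU19}. On undirected graphs, primal-dual methods such as~\cite{ZH18} can be run asynchronously with scalar broadcasts if each node stores variables for each of its neighbors. Our scalar algorithm needs only four registers per node. It borrows from compressed gossip~\cite{KO19} the idea of maintaining published copies of the states by transmitting increments.

The impossibility results of Hendrickx and Tsitsiklis~\cite{HT15} for broadcast networks rest on the nodes being anonymous and unaware of their out-degrees. Here the topology is fully known. Harary and Schwenk~\cite{HS74} show that $2n-2$ one-way calls are needed to inform every node of every input. That count does not apply to iterative algorithms, which use every link infinitely often. Weakly connected domination is studied in~\cite{DU97}. We are not aware of an earlier lower bound on the message size of exact broadcast gossip over reliable links.

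\subsection{Contributions and Paper Organization}

Section~\ref{sec:framework} defines linear broadcast algorithms and the notions of exactness and robustness. Exactness includes the requirement that all registers converge.

In Section~\ref{sec:lower} we prove the lower bound $n-1+\gamma_w$ on the sum of the message sizes. It holds for robust algorithms on every strongly connected digraph. It holds for all exact algorithms when no two nodes have two listeners in common. A version for partitions of the nodes applies to networks in which the latter condition fails locally.

Section~\ref{sec:algorithms} contains the upper bounds. For undirected graphs we give a robust algorithm that attains $n-1+\gamma_w$. We also give an algorithm with scalar messages, in general not robust, with an explicit mean-square rate. The minimum on undirected graphs is therefore known both with and without robustness.

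Section~\ref{sec:consequences} determines when scalar messages suffice under the hypotheses of the lower bound, and treats directed cycles, directed tori, and rings of clusters. On the directed cycle, UBGA is within two numbers of optimal. We conclude in Section~\ref{sec:conclusion}.

\subsection{Notation}

We write $\|\cdot\|_2$ for the Euclidean norm, $\mathbf{1}$ for the all-ones vector, and $\bar z = \frac1n\mathbf{1}^Tz$ for the average of $z\in\R^n$. Linear functionals are treated as row vectors. If $s$ is a vector with one group of coordinates for each node and $S$ is a set of nodes, then $s|_S$ is obtained from $s$ by setting the coordinates of all nodes outside $S$ to zero.

\section{Framework for Linear Broadcast Algorithms} \label{sec:framework}

\subsection{Network Model}

The network is a digraph $\calG=(\calV,\calE)$ on $\calV=\{1,\dots,n\}$, $n\ge2$, with $(j,k)\in\calE$ when node $j\ne k$ hears node $k$. Let $\calN_k^-=\{j:(j,k)\in\calE\}$. The \emph{audience} of $k$ is
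\[
\calA_k=\{k\}\cup\calN_k^- ,
\]
the set of nodes that know about the broadcasts of $k$. We call $\calG$ undirected if every link works in both directions.

\begin{assumption}
The digraph $\calG$ is strongly connected, and every broadcast by a node $k$ is received without error by all of $\calN_k^-$.
\end{assumption}

A set $S\subseteq\calV$ \emph{splits} an audience if the audience meets both $S$ and its complement. Let $\calP$ be a partition of $\calV$ into at least two blocks. A node is \emph{crossing} if its audience meets at least two blocks. A set $X\subseteq\calV$ \emph{links} $\calP$ if every union of some, but not all, of the blocks splits the audience of at least one member of $X$. Let $\gamma(\calP)$ be the smallest size of a set that links $\calP$.

For the partition into single nodes we write $\gamma_w=\gamma_w(\calG)$. Thus $\gamma_w$ is the least number of nodes whose outgoing links, with directions ignored, form a connected spanning graph. For undirected $\calG$ this is the weakly connected domination number~\cite{DU97}, and we keep the name for digraphs. Note that $\gamma_w=1$ exactly when some node is heard by all the others.

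\subsection{Asynchronous Time Model}

As in~\cite{AY09,WR}, the nodes have independent Poisson clocks of equal rate, and we index the broadcasts by $t=0,1,\dots$. The broadcasting nodes are then independent and uniform on $\calV$. A \emph{schedule} is any infinite sequence of nodes.

\subsection{Linear Broadcast Updates}

Node $j$ has an input $z_j\in\R$ and a finite vector of real registers $s_j(t)$. Initially $s_j(0)$ is $z_j$ times a fixed vector. The output $x_j(t)$ is a fixed linear functional of $s_j(t)$. When node $k$ broadcasts, it sends the message
\begin{equation}
\mu=M_ks_k(t)\in\R^{w_k}, \label{eqn:message}
\end{equation}
and the registers are updated by
\begin{equation}
s_j(t+1)=\begin{cases}
T_{k,k}s_k(t) & \text{if } j=k,\\
T_{j,k}s_j(t)+R_{j,k}\mu & \text{if } j\in\calN_k^-,\\
s_j(t) & \text{otherwise.}
\end{cases} \label{eqn:update}
\end{equation}
The real matrices $M_k$, $T_{j,k}$, and $R_{j,k}$ are constant in time and otherwise arbitrary. In particular, they may depend on all of $\calG$, and a receiver may treat different senders differently. We call $w_k$ the \emph{width} of node $k$ and $\sum_kw_k$ the \emph{total width}.

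Let $\calS$ be the space of global states $s=(s_1,\dots,s_n)$, and let $W_k$ be the linear map of $\calS$ given by \eqref{eqn:message}--\eqref{eqn:update}. We write $s(0)=\sum_jz_j\iota_j$ and $x_j(t)=o_js(t)$, where the vector $\iota_j$ and the functional $o_j$ involve only the registers of node $j$.

\subsection{Exact Averaging}

\begin{definition} \label{def:exact}
An algorithm is \emph{exact} if, for every input $z$, the state $s(t)$ converges in probability and every output $x_j(t)$ converges in probability to $\bar z$. An exact algorithm is \emph{robust} if, from every initial state in $\calS$, the state converges in probability and the limit of every output is non-random.
\end{definition}

Mean-square convergence and almost sure convergence both imply convergence in probability. Robustness does not ask an algorithm to recover the correct average from corrupted registers. It only asks that the result not depend on the order of the broadcasts.

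UBGA has the form \eqref{eqn:message}--\eqref{eqn:update} with total width $2n$. For a small enough perturbation parameter it satisfies the spectral condition of~\cite[Theorem~2 and Proposition~3]{WR}. That condition gives mean-square convergence to a non-random limit from every initial state, so UBGA is exact and robust.

If $w_k=0$, then $z_k$ never influences another node. Hence every exact algorithm has total width at least $n$.

\section{Lower Bound on the Width} \label{sec:lower}

The main result of this article is the following.

\begin{theorem} \label{thm:lower}
Consider an exact algorithm on $\calG$ and a partition $\calP$ of $\calV$ into $c\ge2$ blocks. Suppose that at least one of the following holds:
\begin{enumerate}
\item[(a)] the algorithm is robust;
\item[(b)] for all $k\ne l$, the set $\calA_k\cap\calA_l$ is contained in a single block.
\end{enumerate}
Then
\begin{equation}
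\sum_{k\text{ crossing}}w_k\ \ge\ c-1+\gamma(\calP). \label{eqn:lower}
\end{equation}
In particular, if the algorithm is robust, or if $|\calA_k\cap\calA_l|\le1$ for all $k\ne l$, then its total width is at least $n-1+\gamma_w$.
\end{theorem}

The last statement is the case of the partition into single nodes.

\subsection{Preliminaries and the Plan}

Let $\calF=\{s\in\calS:W_ks=s\text{ for all }k\}$ be the space of common fixed points. Let $\calD$ be the set of initial states from which the state converges in probability and all outputs have non-random limits. For $s\in\calD$, let $\phi^i(s)$ be the limit of the output of node $i$. Then $\calD$ is a subspace and each $\phi^i$ is linear. The subspace $\calD$ contains $\calF$ and every $\iota_j$, and robustness means that $\calD=\calS$.

We first show that each $\phi^i$ is conserved, so that it can be regarded as a mass distributed over the blocks. The key step is that, under (a) or (b), the mass moved by node $k$ is a fixed linear filter of the messages of $k$ alone. It follows that the lasting effect of all of these messages is described by only $w_k$ numbers. A dimension count then completes the proof.

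\subsection{Conserved Quantities}

\begin{lemma} \label{lem:conserved}
For an exact algorithm, $\calD$ is invariant under every $W_k$, and
\begin{equation}
\phi^i(W_ks)=\phi^i(s)\ \ (s\in\calD),\qquad \phi^i(\iota_j)=\tfrac1n,\qquad \phi^i(s)=o_is\ \ (s\in\calF). \label{eqn:phi}
\end{equation}
Moreover, there is a periodic schedule containing every node along which, for every input, $s(t)$ converges geometrically to a point of $\calF$.
\end{lemma}

\begin{proof}
Start from $s\in\calD$ and condition on the first broadcast being made by $k$. This event has positive probability, so it preserves convergence in probability and does not alter non-random limits. The conditioned process is the process started from $W_ks$. This proves the invariance of $\calD$ and the first identity in \eqref{eqn:phi}. The other two identities follow from the definitions.

The seminorm $\|s\|_*=\sum_k\|(W_k-I)s\|_2$ has kernel $\calF$, so it is a norm on $\calD/\calF$, and every $W_k$ acts on this quotient. From any state in $\calD$ we have $s(t+1)-s(t)\to0$ in probability. The node broadcasting at time $t$ is independent of $s(t)$ and equals each $k$ with probability $1/n$. Therefore $\|s(t)\|_*\to0$ in probability.

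Apply this to a basis of $\calD$. The product of the first $t$ update maps, acting on $\calD/\calF$, then tends to zero in probability. Hence some finite sequence of broadcasts contains every node and has a product of operator norm at most $1/2$ on the quotient. Repeat this sequence periodically. Then $\|s(t)\|_*$ decays geometrically. Since $\|s(t+1)-s(t)\|_2\le\|s(t)\|_*$, the state converges geometrically, and its limit lies in $\calF$.
\end{proof}

Extend each $\phi^i$ in any way to a linear functional on $\calS$. For a set of nodes $S$, put $\phi^i_S(s)=\phi^i(s|_S)$. We call this the mass held by $S$. The identities \eqref{eqn:phi} need not hold outside $\calD$, and we will not use them there.

\subsection{Mass Transfers Are Filters}

Let $k$ be a node and $C$ a block that does not contain $k$. By \eqref{eqn:update}, a broadcast of the message $\mu$ by $k$ maps $s|_C$ to $T_{C,k}\,s|_C+R_{C,k}\mu$. Here $T_{C,k}$ acts node by node, and it is the identity at nodes outside $\calA_k$. Define
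\begin{equation}
F^i_{C,k}(q)=\phi^i_C\,(I-qT_{C,k})^{-1}R_{C,k}, \label{eqn:F}
\end{equation}
a row vector of $w_k$ rational functions of $q$.

\begin{lemma} \label{lem:filter}
Suppose that (a) or (b) holds. Take any input and any schedule in which $k$ appears infinitely often. Let $\mu_0,\mu_1,\dots$ be the messages of $k$, and let $\mu(q)=\sum_r\mu_rq^r$. For a block $C$ not containing $k$, let $\Delta_r$ be the change in $\phi^i_C$ caused by the broadcast of $\mu_r$. Then, as formal power series,
\begin{equation}
\sum_{r\ge0}\Delta_rq^r=(1-q)\,F^i_{C,k}(q)\,\mu(q). \label{eqn:filter}
\end{equation}
\end{lemma}

\begin{proof}
Fix $i$ and $k$, and abbreviate $\phi=\phi^i$, $T_C=T_{C,k}$, and $R_C=R_{C,k}$. Let $K$ be the block containing $k$. For each block $C\ne K$ and each $a\ge0$, define
\[
h_a^C(s)=\phi_C\,(T_C-I)\,T_C^a\,s|_C .
\]
This functional depends only on the registers of $\calA_k\cap C$, and
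\begin{equation}
h_a^C(W_ks)=h_{a+1}^C(s)+h_a^CR_CM_ks_k. \label{eqn:shift}
\end{equation}

We claim that for every $a$ there is a functional $g_a$, depending only on the registers of $\calA_k\cap K$, such that
\begin{equation}
g_a(s)+\sum_{C\ne K}h_a^C(s)=0\qquad\text{for all }s\in\calD. \label{eqn:identity}
\end{equation}
For $a=0$ this is the conservation law $\phi((W_k-I)s)=0$, with
\[
g_0(s)=\phi_K((W_k-I)s)+\sum_{C\ne K}\phi_CR_CM_ks_k .
\]
To pass from $a$ to $a+1$, apply \eqref{eqn:identity} to $W_ks\in\calD$, use \eqref{eqn:shift}, and put
\[
g_{a+1}(s)=g_a(W_ks)+\sum_{C\ne K}h_a^CR_CM_ks_k .
\]
Since $k\in K$, these functionals depend only on the registers of $\calA_k\cap K$. This proves the claim.

Next we show that
\begin{equation}
h_a^C(\iota_j)=0\ \text{ for all } j,\qquad h_a^C(W_ls)=h_a^C(s)\ \text{ for all } l\ne k,\ s\in\calD. \label{eqn:insensitive}
\end{equation}
Under (a) we have $\calD=\calS$. Evaluating \eqref{eqn:identity} on vectors supported in $C$ gives $h_a^C=0$, so \eqref{eqn:insensitive} holds. Under (b), let $\delta$ be either $\iota_j$ or $(W_l-I)s$. Then $\delta\in\calD$, and $\delta$ is supported on $\{j\}$ or on $\calA_l$. In both cases the nodes of $\calA_k$ at which $\delta$ is nonzero lie in a single block. So at most one term of \eqref{eqn:identity} can be nonzero at $\delta$. The terms sum to zero, and hence all of them vanish. This again gives \eqref{eqn:insensitive}.

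Now follow the execution, which stays in $\calD$. By \eqref{eqn:insensitive}, the values $h_a^C$ are initially zero and change only when $k$ broadcasts. By \eqref{eqn:shift} and induction on $r$, the value of $h_a^C$ just before the broadcast of $\mu_r$ is $\sum_{b<r}h^C_{a+r-1-b}R_C\mu_b$. Therefore
\[
\Delta_r=\phi_CR_C\mu_r+\sum_{b<r}\phi_C(T_C-I)T_C^{\,r-1-b}R_C\mu_b .
\]
This is \eqref{eqn:filter}, because $I+q(T_C-I)(I-qT_C)^{-1}=(1-q)(I-qT_C)^{-1}$.
\end{proof}

\subsection{The Lasting Effect of a Message Sequence}

From now on we assume (a) or (b) and use the periodic schedule of Lemma~\ref{lem:conserved}. The state and all messages are then deterministic linear functions of the input $z$. Since the state converges geometrically, the changes in any $\phi^i_S$ are absolutely summable.

The messages of $k$ leave behind their own limit and a net transfer of each mass to each block. The next lemma shows that at most $w_k$ of these quantities are independent.

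\begin{lemma} \label{lem:odometer}
For each node $k$ there is a linear map $u_k:\R^n\to\R^{w_k}$ such that $u_k(z)=0$ implies both of the following:
\begin{enumerate}
\item[(i)] the messages of $k$ tend to zero;
\item[(ii)] for every $i$ and every block $C$ not containing $k$, the changes in $\phi^i_C$ caused by the broadcasts of $k$ sum to zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Form the finite list consisting of the $w_k$ constant unit row vectors and all the vectors $F^i_{C,k}$. For $F$ in this list, define
\[
\Lambda_F(z)=\lim_{q\uparrow1}\,(1-q)F(q)\mu(q).
\]
The messages converge, so $\mu(q)$ converges for $|q|<1$. If $F$ is a unit vector, Abel's theorem shows that $\Lambda_F(z)$ exists and is the corresponding coordinate of the limiting message.

Suppose that $F=F^i_{C,k}$. After we clear the denominator of $F$, both sides of \eqref{eqn:filter} are power series that converge for $|q|<1$. Hence \eqref{eqn:filter} holds numerically for all $q<1$ close enough to $1$, and $\Lambda_F(z)=\sum_r\Delta_r$. In both cases $\Lambda_F$ is linear in $z$. It remains to choose $u_k$ so that $u_k(z)=0$ forces every $\Lambda_F(z)$ to vanish.

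Consider all choices of $w_k$ members of the list whose determinant is a nonzero rational function. The unit vectors are one such choice. Select $F_1,\dots,F_{w_k}$ for which the order of the determinant at $q=1$ is smallest, a pole counting as a negative order. By Cramer's rule, every member of the list can be written as $F=\sum_b\alpha_b(q)F_b$. Each $\alpha_b$ is zero or a ratio of two such determinants, with the selected one in the denominator, so it has no pole at $q=1$. It follows that
\[
\Lambda_F=\sum_b\alpha_b(1)\Lambda_{F_b}.
\]
We may therefore take $u_k=(\Lambda_{F_1},\dots,\Lambda_{F_{w_k}})$.
\end{proof}

\begin{lemma} \label{lem:cut}
Let $S$ be a union of some, but not all, of the blocks. Suppose that $u_k(z)=0$ for every $k$ whose audience is split by $S$. Then $\sum_{j\in S}z_j=0$ and $\bar z=0$.
\end{lemma}

\begin{proof}
Let $s^*\in\calF$ be the limit of the state. By \eqref{eqn:phi}, $o_is^*=\phi^i(s^*)=\phi^i(s(0))=\bar z$ for every $i$. We compute $\phi^i_S(s^*)$ in two ways.

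First, $s^*|_S\in\calF$. Indeed, if $S$ does not split $\calA_k$, then $W_k$ commutes with restriction to $S$, so it fixes $s^*|_S$. If $S$ splits $\calA_k$, then $M_ks_k^*=0$ by Lemma~\ref{lem:odometer}(i). The equation $W_ks^*=s^*$ then says that $T_{j,k}s_j^*=s_j^*$ for each $j\in\calA_k$. Node $k$ also sends the zero message in the state $s^*|_S$, so this state is again fixed by $W_k$. By \eqref{eqn:phi},
\begin{equation}
\phi^i_S(s^*)=o_i(s^*|_S)=\begin{cases}\bar z&\text{if }i\in S,\\0&\text{if }i\notin S.\end{cases} \label{eqn:first}
\end{equation}

Second, $\phi^i_S(s(0))=\frac1n\sum_{j\in S}z_j$. Since $\phi^i$ is conserved, a broadcast whose audience is not split by $S$ leaves $\phi^i_S$ unchanged. Suppose that $\calA_k$ is split. If $k\notin S$, a broadcast by $k$ changes $\phi^i_S$ by the sum of the changes in $\phi^i_C$ over the blocks inside $S$. If $k\in S$, it changes $\phi^i_S$ by minus the corresponding sum over the blocks outside $S$. In both cases only blocks not containing $k$ occur, so by Lemma~\ref{lem:odometer}(ii) the changes caused by $k$ sum to zero. Hence
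\begin{equation}
\phi^i_S(s^*)=\frac1n\sum_{j\in S}z_j\qquad\text{for every }i. \label{eqn:second}
\end{equation}
Comparing \eqref{eqn:first} and \eqref{eqn:second}, once for $i\notin S$ and once for $i\in S$, proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Choose one node in each block, and let $Z$ be the $c$-dimensional space of inputs supported on the chosen nodes. Let $w$ be the left side of \eqref{eqn:lower}. The maps $u_k$ of the crossing nodes combine into a linear map $u:Z\to\R^w$. If $u(z)=0$, then Lemma~\ref{lem:cut}, applied to each block in turn, gives $z=0$. Thus $u$ is injective, and some $c$ of its coordinates form a basis of the dual space of $Z$.

Consider the basis of $Z$ that is dual to these coordinates. The average does not vanish identically on $Z$, so some member $z$ of this basis has $\bar z\ne0$. At least $c-1$ coordinates of $u(z)$ are zero. The set
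\[
X=\{k\text{ crossing}:u_k(z)\ne0\}
\]
therefore has at most $w-c+1$ members. Since $\bar z\ne0$, Lemma~\ref{lem:cut} shows that every union of some, but not all, of the blocks splits the audience of a member of $X$. So $X$ links $\calP$, and $\gamma(\calP)\le w-c+1$. This completes the proof of Theorem~\ref{thm:lower}.

\begin{remark} \label{rem:types}
The proof uses only that the broadcasts are independent and identically distributed and that each node has positive probability. So the bound also holds for unequal clock rates, even if the designer knows them.

Under (a), one may also give each node several labeled message types, each with its own clock and matrices. The proof applies unchanged with one map $W$ and one map $u$ for each type, and the sum in \eqref{eqn:lower} then runs over the types. Thus a robust algorithm that sends its values in separate labeled messages must still use at least $n-1+\gamma_w$ values in all.
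\end{remark}

\section{Algorithms of Small Width} \label{sec:algorithms}

\subsection{Strongly Connected Digraphs}

We begin with the standard method of gathering a sum along one tree and distributing it along another. Let $\gamma_c$ be the smallest size of a set $X$ that contains a node $r$ from which every node can be reached using only transmissions by members of $X$. Then $\gamma_w\le\gamma_c\le n-1$.

\begin{proposition} \label{prop:tree}
There is a robust exact algorithm on $\calG$ with total width $n-1+\gamma_c$. If $\gamma_c=1$, all of its widths are equal to $1$.
\end{proposition}

\begin{proof}
Take a smallest such set $X$ and its node $r$. Give each $j\ne r$ a designated listener, in such a way that following designated listeners leads to $r$. Also give each $j\ne r$ an informer in $X$ that it hears, in such a way that following informers leads to $r$.

Node $j$ stores its input and the last partial sum heard from each node that designates it. Its own partial sum is the sum of these registers. The output of $r$ is its partial sum divided by $n$. Every other node stores, and outputs, the last output heard from its informer. Each $j\ne r$ broadcasts its partial sum, and each $j\in X$ broadcasts its output. This gives the stated widths.

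By induction along the two trees, from any initial state the registers almost surely become constant after finitely many broadcasts. Every output then equals the average of the stored inputs.
\end{proof}

\subsection{Averaging with Published Values}

The next two algorithms are different implementations of the same iteration. Let $H$ be a set of two-way links that forms a connected graph on $\calV$. Give the links weights $\omega_{jk}=\omega_{kj}>0$ such that the total weight at each node is at most $\eta=1/16$. Let $L$ be the weighted Laplacian of $H$ and $\lambda$ its second smallest eigenvalue. Then $0<\lambda\le\|L\|_2\le2\eta$. Declare one endpoint of each link to be its \emph{owner}.

Node $j$ holds a value $x_j$ and a published value $v_j$. When $k$ broadcasts, the following two steps take place in order.
\begin{enumerate}
\item For each link $\{j,k\}$ owned by $k$, the amount $\omega_{jk}(v_k-v_j)$ is subtracted from $x_k$ and added to $x_j$.
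\item The published value $v_k$ is set to the new value of $x_k$.
\end{enumerate}
The average $\bar x$ is conserved.

\begin{lemma} \label{lem:published}
Let $V=\|x-\bar x\mathbf{1}\|_2^2+\|x-v\|_2^2$. From any initial values of $x$ and $v$,
\[
\mathbb{E}[V(t)]\le\Big(1-\frac{\lambda}{2n}\Big)^tV(0).
\]
In particular, $x(t)$ and $v(t)$ converge to $\bar x\mathbf{1}$ in mean square and almost surely.
\end{lemma}

\begin{proof}
Let $d=x-v$ and $D=v^TLv$. Let $L_k$ be the Laplacian of the links owned by $k$, so that $L=\sum_kL_k$. Let $b_k$ be the vector whose $j$th entry is $\omega_{jk}(v_k-v_j)$ if $k$ owns a link $\{j,k\}$, and zero otherwise. Put $b=\sum_kb_k$.

A broadcast by $k$ changes $x$ by $-L_kv$. It sets $d_k$ to zero and adds $b_k$ to the other entries of $d$. Summing over $k$ and using $x=v+d$, we find that the conditional expectation of the change $\Delta V$ satisfies
\begin{equation}
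n\,\mathbb{E}[\Delta V\mid x,v]=-2D-\|d\|_2^2+2d^T(b-Lv)+\sum_k\|L_kv\|_2^2+\sum_k\|b_k\|_2^2. \label{eqn:drift}
\end{equation}
Since $\|L_k\|_2\le\|L\|_2\le2\eta$, both $\|Lv\|_2^2$ and $\sum_k\|L_kv\|_2^2$ are at most $2\eta D$. By the bound on the weights and the Cauchy--Schwarz inequality, both $\sum_k\|b_k\|_2^2$ and $\|b\|_2^2$ are at most $\eta D$. Therefore
\[
2d^T(b-Lv)\le\tfrac12\|d\|_2^2+2(1+\sqrt2)^2\eta D\le\tfrac12\|d\|_2^2+12\eta D .
\]
So the right side of \eqref{eqn:drift} is at most $-(2-15\eta)D-\frac12\|d\|_2^2\le-D-\frac12\|d\|_2^2$.

On the other hand, $\|x-\bar x\mathbf{1}\|_2^2\le2\|v-\bar v\mathbf{1}\|_2^2+2\|d\|_2^2$. Since $\lambda\le1/8$, this gives
\[
V\le\frac{2D}{\lambda}+3\|d\|_2^2\le\frac2\lambda\Big(D+\frac12\|d\|_2^2\Big).
\]
Hence $\mathbb{E}[\Delta V\mid x,v]\le-\lambda V/(2n)$, which proves the bound. Almost sure convergence follows because $\sum_t\mathbb{E}[V(t)]<\infty$.
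\end{proof}

\subsection{An Optimal Robust Algorithm}

In the first implementation, the owner of a link announces the amount that it transfers.

\begin{theorem} \label{thm:robust}
If $\calG$ is undirected, the minimum total width of a robust exact algorithm is $n-1+\gamma_w$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, let $X$ be a weakly connected dominating set of size $\gamma_w$. The links with an endpoint in $X$ contain a spanning tree $H$. For each link of $H$, select an endpoint in $X$ and make the other endpoint the owner.

Node $k$ stores $x_k$, $v_k$, and a copy of $v_j$ for each link $\{j,k\}$ that it owns. Note that every such $j$ is in $X$. Initially $x_k=z_k$ and all other registers are zero.

When $k$ broadcasts, it computes the amounts in step 1 from its copies, subtracts them from $x_k$, and performs step 2. Its message consists of these amounts, together with the new value of $v_k$ if $k\in X$. A listener adds to its value any amount addressed to it, and overwrites its copy of $v_k$ if it has one. These updates have the form \eqref{eqn:message}--\eqref{eqn:update}. There is one transmitted number for each link of $H$ and one for each member of $X$, so the total width is $n-1+\gamma_w$.

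The sum of the $x_k$ is conserved from every initial state, whether or not the copies are correct. Once every node has broadcast, the copies are correct and they remain so. This happens at an almost surely finite stopping time, from which Lemma~\ref{lem:published} applies. Thus every register converges almost surely to the initial average of the $x_k$, and the algorithm is exact and robust.
\end{proof}

\subsection{Scalar Messages}

In the second implementation, the two endpoints of a link compute the transferred amount separately, so it does not have to be announced.

\begin{theorem} \label{thm:scalar}
Let $H$, its weights, and its owners be as above. There is an exact algorithm with $w_k=1$ for all $k$ such that
\begin{equation}
\mathbb{E}\big[\|x(t)-\bar z\mathbf{1}\|_2^2\big]\le2\Big(1-\frac{\lambda}{2n}\Big)^t\|z\|_2^2. \label{eqn:rate}
\end{equation}
Node $j$ uses three registers, plus one for each link of $H$ at $j$ that it does not own. In particular, if the two-way links of $\calG$ connect all the nodes, then scalar messages and four registers per node suffice.
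\end{theorem}

\begin{proof}
Node $j$ stores $x_j$, $v_j$, and the sum $\sigma_j=\sum_l\omega_{jl}v_l$ over the links $\{j,l\}$ that it owns. It also stores a copy $\hat v_{j,k}$ of $v_k$ for each link $\{j,k\}$ owned by $k$. Initially $x_j=z_j$ and all other registers are zero.

Let $\Omega_k$ be the total weight of the links owned by $k$. When $k$ broadcasts, it performs, in order,
\[
x_k\leftarrow x_k-\Omega_kv_k+\sigma_k,\qquad \mu= x_k-v_k,\qquad v_k\leftarrow x_k,
\]
and it sends the number $\mu$. A listener $j$ joined to $k$ by a link owned by $k$ performs, in order,
\[
x_j\leftarrow x_j+\omega_{jk}(\hat v_{j,k}-v_j),\qquad \hat v_{j,k}\leftarrow\hat v_{j,k}+\mu .
\]
A listener $j$ that owns the link $\{j,k\}$ performs $\sigma_j\leftarrow\sigma_j+\omega_{jk}\mu$. All other listeners ignore the message.

By induction, the copies and the sums $\sigma_j$ are always correct. So $x$ and $v$ follow steps 1 and 2. Lemma~\ref{lem:published} shows that all registers converge, and it gives \eqref{eqn:rate} because $V(0)\le2\|z\|_2^2$. For the last statement, take $H$ to be a rooted spanning tree in which each link is owned by the parent.
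\end{proof}

\begin{remark}
On a $\delta$-regular undirected graph, use all the links with weight $1/(16\delta)$. The factor in \eqref{eqn:rate} is then $1-\xi_2/(32n)$, where $\xi_2$ is the spectral gap of the simple random walk. With the degree-based weights and the optimal perturbation parameter of~\cite{WR}, the expected iterate contracts by $1-\xi_2/(2n)$ for $n\ge3$. So scalar messages achieve a rate of the same order, in the mean-squared sense, with at most $\delta+3$ registers per node.
\end{remark}

\section{Minimum Width of Particular Networks} \label{sec:consequences}

\subsection{When Scalar Messages Suffice}

\begin{corollary} \label{cor:scalar}
A robust exact algorithm with scalar messages exists if and only if some node is heard by all the others. If $|\calA_k\cap\calA_l|\le1$ for all $k\ne l$, the same is true without the word ``robust.''
\end{corollary}

\begin{proof}
Scalar messages give total width $n$, so Theorem~\ref{thm:lower} forces $\gamma_w=1$. Conversely, if some node is heard by all the others, then $\gamma_c=1$ and Proposition~\ref{prop:tree} applies.
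\end{proof}

\subsection{Undirected Graphs}

By Theorems~\ref{thm:robust} and~\ref{thm:scalar}, the minimum total width on an undirected graph is $n$ for exact algorithms and $n-1+\gamma_w$ for robust ones. Robustness thus costs exactly $\gamma_w-1$ numbers. Computing $\gamma_w$ is NP-hard~\cite{DU97}, and hence so is computing the minimum width of a robust algorithm.

On a path with $n\ge3$ nodes we have $\gamma_w=\lfloor n/2\rfloor$ and $\gamma_c=n-2$. The optimal robust algorithm then has total width $n-1+\lfloor n/2\rfloor$, compared with $2n-3$ for Proposition~\ref{prop:tree} and $2n$ for UBGA.

\subsection{Strongly Connected Digraphs}

The following bounds hold for all exact algorithms, robust or not.

\begin{corollary} \label{cor:directed}
\leavevmode
\begin{enumerate}
\item[(i)] On the directed cycle with $n\ge3$ nodes, the minimum total width is $2n-2$.
\item[(ii)] On the $N\times N$ torus, $N\ge3$, in which each node is heard by its right and upper neighbors, the minimum total width is $\frac32n+O(\sqrt n)$, where $n=N^2$.
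\item[(iii)] Let $c\ge3$ strongly connected clusters be arranged in a ring, with a single one-way link from each cluster to the next and no other links between clusters. Then the widths of the $c$ nodes that transmit on these links add up to at least $2c-2$. In particular, scalar messages do not suffice, whatever the clusters are.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The audiences are the pairs $\{k,k+1\}$. Any two of them share at most one node, and $\gamma_w=\gamma_c=n-1$. Apply Theorem~\ref{thm:lower} and Proposition~\ref{prop:tree}.

(ii) The audiences are the translates of $\{(0,0),(1,0),(0,1)\}$. The six differences between distinct points of this set are distinct modulo $N$, so two audiences share at most one node. An audience has three nodes and reduces the number of connected components by at most two. Hence $\gamma_w\ge(n-1)/2$. Taking every other row together with one column shows that $\gamma_c\le N\lceil N/2\rceil+N$. Apply the same two results.

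(iii) Let $\calP$ be the partition into clusters. Only the $c$ transmitting nodes are crossing, and their audiences meet different pairs of clusters because $c\ge3$. So hypothesis (b) holds. Since $\gamma(\calP)=c-1$, the claim follows from \eqref{eqn:lower}.
\end{proof}

On the directed cycle, the synchronous iteration $x_j\leftarrow(x_j+x_{j-1})/2$ computes the average with total width $n$. The additional $n-2$ numbers in part (i) are therefore due to asynchrony alone, and no amount of memory or knowledge of the topology can save them.

\section{Conclusion and Future Work} \label{sec:conclusion}

We have determined when the second number in a companion-variable broadcast is needed, for robust linear algorithms on all strongly connected digraphs and for all exact linear algorithms on digraphs whose audiences overlap in at most one node. In both settings scalar messages are impossible unless one node is heard by the whole network. On undirected graphs the minimum total width is $n-1+\gamma_w$ with robustness and $n$ without it.

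Two gaps remain for general digraphs. For robust algorithms we only know that the minimum total width lies between $n-1+\gamma_w$ and $n-1+\gamma_c$. For algorithms that are not robust, we have no characterization of the digraphs that admit scalar messages when audiences overlap in two or more nodes.

Our lower bound concerns constant-coefficient linear updates with convergent registers. It does not cover nonlinear algorithms, or algorithms whose coefficients are switched by counters. It would be interesting to know whether the bound persists when only the outputs are required to converge, and what it becomes when the inputs are vectors whose coordinates may be coded together.

\begin{thebibliography}{10}

\bibitem{AY09}
T.~Aysal, M.~Yildiz, A.~Sarwate, and A.~Scaglione, ``Broadcast gossip algorithms for consensus,'' \emph{IEEE Trans. Signal Processing}, vol.~57, no.~7, pp.~2748--2761, 2009.

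\bibitem{WR}
S.~Wu and M.~G. Rabbat, ``Broadcast gossip algorithms for consensus on strongly connected digraphs,'' arXiv:1208.4895, 2012.

\bibitem{FH13}
P.~Frasca and J.~M. Hendrickx, ``On the mean square error of randomized averaging algorithms,'' \emph{Automatica}, vol.~49, 2013. arXiv:1111.4572.

\bibitem{FA11}
M.~Franceschelli, A.~Giua, and C.~Seatzu, ``Distributed averaging in sensor networks based on broadcast gossip algorithms,'' \emph{IEEE Sensors Journal}, vol.~11, no.~3, pp.~808--817, 2011.

\bibitem{CA12}
K.~Cai and H.~Ishii, ``Average consensus on general strongly connected digraphs,'' \emph{Automatica}, vol.~48, 2012. arXiv:1203.2563.

\bibitem{KE03}
D.~Kempe, A.~Dobra, and J.~Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 2003.

\bibitem{IU13}
F.~Iutzeler, P.~Ciblat, and W.~Hachem, ``Analysis of sum-weight-like algorithms for averaging in wireless sensor networks,'' \emph{IEEE Trans. Signal Processing}, vol.~61, 2013.

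\bibitem{XI04}
L.~Xiao and S.~Boyd, ``Fast linear iterations for distributed averaging,'' \emph{Systems and Control Letters}, vol.~53, no.~1, pp.~65--78, 2004.

\bibitem{GC12}
B.~Gharesifard and J.~Cort\'es, ``Distributed strategies for generating weight-balanced and doubly stochastic digraphs,'' \emph{European Journal of Control}, vol.~18, 2012.

\bibitem{SU19}
A.~Sundararajan, B.~Van Scoy, and L.~Lessard, ``A canonical form for first-order distributed optimization algorithms,'' in \emph{Proc. American Control Conference}, 2019.

\bibitem{ZH18}
G.~Zhang and R.~Heusdens, ``Distributed optimization using the primal-dual method of multipliers,'' \emph{IEEE Trans. Signal and Information Processing over Networks}, vol.~4, 2018.

\bibitem{KO19}
A.~Koloskova, S.~U. Stich, and M.~Jaggi, ``Decentralized stochastic optimization and gossip algorithms with compressed communication,'' in \emph{Proc. Int. Conf. Machine Learning}, 2019.

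\bibitem{HT15}
J.~M. Hendrickx and J.~N. Tsitsiklis, ``Fundamental limitations for anonymous distributed systems with broadcast communications,'' in \emph{Proc. Allerton Conf. Communication, Control, and Computing}, 2015.

\bibitem{HS74}
F.~Harary and A.~J. Schwenk, ``The communication problem on graphs and digraphs,'' \emph{Journal of the Franklin Institute}, vol.~297, 1974.

\bibitem{DU97}
J.~E. Dunbar, J.~W. Grossman, J.~H. Hattingh, S.~T. Hedetniemi, and A.~A. McRae, ``On weakly connected domination in graphs,'' \emph{Discrete Mathematics}, vol.~167/168, pp.~261--269, 1997.

\end{thebibliography}

\end{document}
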